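# Fact Storage Beyond Decodability: What Output Geometry Costs One and Two MLP Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Explicit constructions show that an MLP can store $F$ facts with $\tilde O(F)$ parameters, provided its value embeddings are well separated. For general embeddings, the bound of Dugan et al. (2025) grows as $\rho^{-2}$, where $\rho$ is their decodability metric. On clustered embeddings in $\mathbb R^d$ it is no better than the $Fd$ parameters of a lookup table. In this paper, we determine the worst-case cost of output geometry up to logarithmic factors. For unit-norm values, generic keys and $F\ge d^2$, we show that 1) the closed-form encoder–decoder construction can need $\Omega(Fd)$ parameters under every whitening, 2) the best ReLU-gated MLP block needs $\tilde\Theta(F\sqrt d)$, and 3) two stacked blocks need only $\tilde\Theta(F)$, however small $\rho$ is. The lower bounds allow arbitrary real weights. We extend the one- and two-block rates to unnormalized values through a new metric, relative decodability. Finally, we show that a polynomial gap between one and two blocks persists for SwiGLU with $O(\log F)$-bit weights.

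## 1 Introduction

Language models keep much of their factual knowledge in MLP layers (Geva et al., 2021), and the amount they keep is roughly proportional to their size (Allen-Zhu & Li, 2024). A recent line of work explains this efficiency by writing down the weights. Nichani et al. (2024) treat random spherical embeddings. Dugan et al. (2025) treat arbitrary feasible values, storing $F$ facts over $N$ values with $O(\rho^{-2}F\log N)$ parameters. They also find that $\rho$ predicts the size of trained MLPs, and suggest that it governs near-optimal MLPs in general.

Two nearly identical unit embeddings already make $\rho$ tiny. This leaves three questions:

- **Q1: Is low decodability an obstacle to storage, or only to known constructions?**
- **Q2: How much can output geometry cost a single MLP block?** Known bounds range from $\tilde\Omega(F)$ to $O(Fd)$.
- **Q3: Does a second block help?** For random embeddings one block is already near-optimal, so that setting cannot show a large benefit.

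**Q1:** In Section 3, we introduce the *relative decodability* $\tau$. It is always at least $\rho/2$, and it equals $1/2$ for every set of distinct unit vectors. Our upper bounds depend on $\tau$ and do not involve $\rho$, even logarithmically.

**Q2:** In Sections 4 and 5, we show that the worst unit-norm values cost one block $\tilde\Theta(\sqrt d)$ parameters per fact.

**Q3:** In Section 4.3, we show that two blocks store any fact set over any unit-norm values with polylogarithmically many parameters per fact. To our knowledge, this gives the first polynomial separation between one and two MLP blocks for fact storage.

**Table 1.** Worst-case parameter counts for $F\ge d^2$ generic keys and at most $F$ values.

| Model | Unit-norm values | Values with $\tau(\mathbf V)\ge\tau$ |
|---|---|---|
| Dugan et al., best whitening and decoder | $\Theta(Fd)$ | $\Theta(Fd)$ |
| Best single block (this work) | $\tilde\Theta(F\sqrt d)$ | $\tilde\Theta(F\min\{d,\ \sqrt d+\tau^{-2}\})$ |
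| Best two blocks (this work) | $\tilde\Theta(F)$ | $\tilde\Theta(F\min\{d,\ \tau^{-2}\})$ |

## 2 Preliminaries

### 2.1 Definitions

**Fact sets and storage.** We use the model of Dugan et al. There are keys $\mathbf K=\{k_1,\dots,k_F\}$ and distinct values $\mathbf V=\{v_1,\dots,v_N\}$ in $\mathbb R^d$, with $N\geq 2$. A vector $u$ *decodes to* $v_j$ if $\langle u,v_j-v_l\rangle>0$ for all $l\ne j$. A model $g$ *stores* the fact set $f:[F]\to[N]$ if $g(k_i)$ decodes to $v_{f(i)}$ for every $i$. The keys are in *general position* if any $d+1$ or fewer of them are affinely independent.

**Blocks and cost.** A *block* of width $h$ is a gated MLP

$$x\mapsto B\big(\sigma(G\tilde x)\odot A\tilde x\big),\qquad \tilde x=(x,1),\quad A,G\in\mathbb R^{h\times(d+1)},\quad B\in\mathbb R^{d\times h}.$$

It has $h(3d+2)$ parameters, and zero entries are counted. Non-gated MLPs are a special case. The *fact-storage cost* $W_1(\mathbf K,\mathbf V)$ is the least parameter count at which a block can store every fact set. The cost $W_2(\mathbf K,\mathbf V)$ is defined in the same way for compositions of two blocks.

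We call $\sigma$ *ReLU-like* if $\sigma(\lambda t)/\lambda\to\operatorname{ReLU}(t)$ locally uniformly as $\lambda\to\infty$. This includes SiLU and GELU, and so covers SwiGLU and GeGLU. Piecewise polynomial activations have finitely many pieces. We write $L=\lceil\log_2N\rceil+1$. Tildes hide powers of $\log F$, and $c,C$ denote positive constants.

**Decodability.** The metric of Dugan et al. is

$$\rho(\mathbf V)=\max_{u_1,\dots,u_N\neq 0}\ \min_{j\ne l}\ \frac{\langle u_j,v_j-v_l\rangle}{\|u_j\|\,\|v_j-v_l\|}.$$

### 2.2 Related Work

The closest work is Dugan et al. (2025). They compress all outputs into one random subspace of dimension $m=O(\rho^{-2}\log N)$, following Johnson & Lindenstrauss (1984), and spend $\Theta(F)$ parameters on each of its $m$ coordinates. Garcia et al. (2026) give a Hebbian construction with margin guarantees, whose size carries penalties for crowded keys and values. Barnfield et al. (2026) and Giorlandino et al. (2026) study sharp thresholds for linear memories with Gaussian embeddings. None of these gives a near-linear bound for all unit-norm values.

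A second body of work studies depth. Eldan & Shamir (2016) separate one hidden layer from two for function approximation. For memorization, a second hidden layer reduces the number of neurons (Yun et al., 2019), and large depth reduces the number of parameters through bit extraction (Vardi et al., 2022). Our separation is in parameter count and needs only one extra block.

We borrow several tools. Our encoder uses the slab argument of Baum (1988) and Bubeck et al. (2020). Sketching displacements along a cluster tree comes from metric compression (Indyk & Wagner, 2017, 2018). We combine it with metric Ramsey theory (Mendel & Naor, 2007) and heavy paths (Sleator & Tarjan, 1983). The sampling step in Theorem 5.2 is in the spirit of Klartag & Regev (2011), and the counting in Theorem 5.3 is in the spirit of Larsen & Nelson (2017).

## 3 Output Geometry and Fact-Storage Cost

### 3.1 A Metric $\tau(\mathbf V)$ that Tolerates Clustering

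Decodability compares each margin with the length of an output. We compare it with the distance between the two competing outputs.

**Definition 3.1.** Suppose $\rho(\mathbf V)>0$. The *relative decodability* $\tau(\mathbf V)$ is the supremum of all $t\ge0$ for which there are $u_1,\dots,u_N\in\mathbb R^d$ with

$$\langle u_j,v_j-v_l\rangle>t\,\|u_j-u_l\|\,\|v_j-v_l\|\qquad\text{for all }j\ne l.\tag{1}$$

For fixed $t$, this is a second-order cone feasibility problem. Any solution has distinct $u_j$.

**Proposition 3.2.** *We have $\rho(\mathbf V)/2\le\tau(\mathbf V)\le1/2$. If all values have the same norm, then $\tau(\mathbf V)=1/2$.*

*Proof.* Unit vectors attaining $\rho$ satisfy $\|u_j-u_l\|\le2$, which gives the first inequality. Adding (1) for $(j,l)$ and $(l,j)$ and applying Cauchy–Schwarz gives the second. For equal norms, take $u_j=v_j$ and use $\langle v_j,v_j-v_l\rangle=\frac12\|v_j-v_l\|^2$. ∎

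The costs $W_1$ and $W_2$ are invariant under invertible affine maps of the values. We may therefore evaluate $\tau$ after any whitening. In particular, our bounds for unit vectors hold on any ellipsoid.

### 3.2 Whitening Cannot Rescue a Single Bottleneck

Let $z$ be a unit vector in a subspace $E$, and let $0<\varepsilon<1$. To *guard* $z$ in $E$, we add the unit values $\sqrt{1-\varepsilon^2}\,z\pm\varepsilon e$, where $e$ ranges over an orthonormal basis of $E\cap z^\perp$. Since $1-\sqrt{1-\varepsilon^2}\le\varepsilon^2$, any $u$ that decodes to $z$ satisfies

$$|\langle u,e\rangle|<\varepsilon\,\langle u,z\rangle\qquad\text{for each such }e.\tag{2}$$

**Proposition 3.3.** *There is a set of at most $d^2$ unit values for which every linear decoder needs code dimension at least $\lfloor d/2\rfloor$, after any invertible affine map of the values.*

*Proof.* Guard $e_1,\dots,e_{\lfloor d/2\rfloor}$ in $\mathbb R^d$, using the coordinate basis and $\varepsilon=1/d$. By (2) and diagonal dominance, any vectors decoding to these centers are linearly independent. The map $v\mapsto Mv+v_0$ sends decoding vectors $u$ to $M^{-\top}u$, which preserves independence. ∎

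On these values, the closed-form construction of Dugan et al. uses $\Omega(Fd)$ parameters.

### 3.3 The Worst-Case Cost

**Theorem 3.4 (Main theorem).** *Let $\sigma=\operatorname{ReLU}$, $d\ge9$, $d^2\le F\le2^{d-1}$ and $0<\tau\le1/2$. For almost every set $\mathbf K$ of $F$ keys,*

$$\max_{\mathbf V}W_1(\mathbf K,\mathbf V)=\tilde\Theta\big(F\min\{d,\ \sqrt d+\tau^{-2}\}\big),\qquad \max_{\mathbf V}W_2(\mathbf K,\mathbf V)=\tilde\Theta\big(F\min\{d,\ \tau^{-2}\}\big),$$

*where $\mathbf V$ ranges over sets of at most $F$ values with $\tau(\mathbf V)\ge\tau$. Over unit-norm value sets, the maxima are $\tilde\Theta(F\sqrt d)$ and $\tilde\Theta(F)$.*

The upper bounds are Theorem 4.4. The lower bounds are Theorem 5.1 with $N=F$ and Theorem 5.3.

## 4 MLP Constructions

We keep the encoder–decoder division of Dugan et al., but write each output as a short sum of shared vectors, which we call *atoms*. Most atoms lie in a low-dimensional subspace. Only a few need many dimensions, and each of those serves a large cluster of values.

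### 4.1 The Encoder

Both of our gadgets use the tent function

$$\Lambda(t)=\operatorname{ReLU}(t+1)-2\operatorname{ReLU}(t)+\operatorname{ReLU}(t-1).$$

It equals $1$ at $0$ and vanishes for $|t|\ge1$. For affine functions $\ell,\alpha$ and a vector $b$, the map $x\mapsto b\,\Lambda(\ell(x))\,\alpha(x)$ takes three gated neurons.

**Lemma 4.1 (Sparse encoder).** *Let the keys be in general position. Suppose each target $y_i\in\mathbb R^d$ is a linear combination of $b_1,\dots,b_n$, with $Z$ nonzero coefficients over all $i$. Then a ReLU block of width at most $3(n+Z/d)$ maps every $k_i$ to $y_i$.*

*Proof.* For each $b_p$, split the keys that use it into groups of size at most $d$. This can be done with at most $n+Z/d$ groups in all. By general position, the affine hull of a group contains no other key. So some affine $\ell$ vanishes on the group and has $|\ell|\ge1$ on all other keys. Some affine $\alpha$ takes the required coefficients on the group. Sum $b_p\Lambda(\ell)\alpha$ over the groups. ∎

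### 4.2 The Decoder and $\tau$

A single random projection makes an error proportional to $\|u_j\|$ in the direction of every competitor. The next theorem makes the error shrink as the competitor gets closer.

**Theorem 4.2 (Multiscale codes).** *Let $u_1,\dots,u_N\in\mathbb R^d$ be distinct, let $v_1,\dots,v_N\in\mathbb R^d$, and let $0<\eta\le1$. Put $m_a=\min\{d,\lceil C(2^a+L^3\eta^{-2})\rceil\}$. There are a matrix $D\in\mathbb R^{d\times d}$, sets of atoms $\mathcal B_0,\dots,\mathcal B_{L-1}$, and vectors $\hat u_1,\dots,\hat u_N$ such that:*

1. *$|\mathcal B_a|\le2LN2^{-a}$, and $\mathcal B_a$ lies in the span of the first $m_a$ columns of $D$;*
2. *each $\hat u_j$ is a sum of at most one atom from each $\mathcal B_a$;*
3. *$|\langle\hat u_j-u_j,\,v_j-v_l\rangle|\le\eta\,\|u_j-u_l\|\,\|v_j-v_l\|$ for all $j\ne l$.*

*Proof sketch.* Arrange the $u_j$ in a cluster tree, and write each as a sum of at most $L$ displacements between cluster centers. Replace the displacement into a cluster $S$ by a sketch that is exact against the values in $S$. This takes about $|S|$ dimensions. Competitors outside $S$ are far enough away to tolerate ordinary projection error. See Appendix A.2 for the full proof.

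A second block can retrieve atoms at a cost proportional to their dimension.

**Lemma 4.3 (Lookup block).** *Let $\mathcal B_0,\dots,\mathcal B_{J-1}\subset\mathbb R^d$ be finite, with $J\le d$ and $\mathcal B_a$ in a subspace of dimension $m_a$. Put $w=\lfloor d/J\rfloor$. Every selection of at most one atom per set has a $J$-sparse address in $\mathbb R^d$, and a single ReLU block of width $3\sum_am_a\lceil|\mathcal B_a|/w\rceil$ maps each address to the sum of its selected atoms.*

*Proof.* Reserve coordinates $(a,p)$, $p\in[w]$, for level $a$. Give the atoms of $\mathcal B_a$ distinct labels $(p,t)$ with $1\le t\le\lceil|\mathcal B_a|/w\rceil$. Selecting the atom $(p,t)$ adds $t\,e_{a,p}$ to the address $y$.

Fix a basis $D_{a,1},\dots,D_{a,m_a}$ of the subspace. Let $\gamma_{a,p,t,r}$ be the $r$th coordinate of the atom $(p,t)$, or zero if that label is unused. The block computes

$$y\mapsto\sum_{a,t,r}D_{a,r}\ \Lambda\Big(\sum_py_{a,p}-t\Big)\sum_p\frac{\gamma_{a,p,t,r}}{t}\,y_{a,p}.$$

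At each level, only the tents for the selected $t$ are nonzero, and their linear factors equal the coordinates of the selected atom. If no atom is selected, all tents at that level vanish. ∎

### 4.3 Full MLP Constructions

**Theorem 4.4 (Full constructions).** *Let $\sigma$ be ReLU-like, let $F\ge d\ge L$, and let the keys be in general position. For any values with $\tau=\tau(\mathbf V)>0$,*

$$W_1=O\big(\sqrt{LFNd}+L^3F\tau^{-2}\big),\qquad W_2=O\big(LF+L^5N\tau^{-2}+Ld^2\big).$$

*Also, $W_1=O(F+Nd)$ and $W_2=O(F+Nd+d^2)$.*

*Proof.* It suffices to treat ReLU. Storage consists of finitely many strict inequalities, so it survives replacing ReLU by $\sigma(\lambda\,\cdot)/\lambda$ for large $\lambda$.

Take $u_j$ satisfying (1) with $t=\tau/2$, and apply Theorem 4.2 with $\eta=\tau/2$. By property 3, $\hat u_j$ decodes to $v_j$. It remains to map $k_i$ to $\hat u_{f(i)}$.

*One block.* Fix an integer $a\ge0$. Apply Lemma 4.1 to the first $m_a$ columns of $D$ together with all atoms of level above $a$. There are at most $2LN2^{-a}$ such atoms, and each target has at most $m_a+L$ nonzero coefficients. The parameter count is

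$$O\big(dLN2^{-a}+F2^a+FL^3\tau^{-2}\big).$$

Choose $2^a$ within a factor of two of $\max\{1,\sqrt{dLN/F}\}$.

*Two blocks.* The first block maps $k_i$ to the address of $\hat u_{f(i)}$. By Lemma 4.1 with the coordinate vectors, its width is at most $3(d+LF/d)$. The second block is that of Lemma 4.3. Since $\sum_am_a|\mathcal B_a|=O(L^4N\tau^{-2})$ and $\sum_am_a\le Ld$, its width is $O(L^5N\tau^{-2}/d+Ld)$.

For the last two bounds, apply Lemma 4.1 directly to $u_1,\dots,u_N$. A second block of width $d$ with constant gates computes the identity. ∎

**Corollary 4.5.** *Suppose the logit of each value $v_j$ receives the bias $-\|v_j\|^2/2$. Then Theorem 4.4 holds with $\tau=1/2$ for every set of distinct values.*

*Proof.* Take $u_j=v_j$ and $\eta=1/4$. The margin of $\hat u_j$ against $v_l$ is $\frac12\|v_j-v_l\|^2+\langle\hat u_j-v_j,v_j-v_l\rangle$, which is positive. ∎

## 5 Lower Bounds

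### 5.1 One Block Pays $\sqrt d$ per Fact

**Theorem 5.1.** *Let $\sigma$ be piecewise polynomial, and let $9\le d\le N\le F\le Nd$. There are sets $\mathbf V_n$ of at most $N$ unit values such that, for almost every $\mathbf K$ and all sufficiently large $n$,*

$$W_1(\mathbf K,\mathbf V_n)\ge\sqrt{FNd}\,/\,40.$$

Counting the functions that a network can express cannot prove this, since two much smaller blocks succeed on the same instance.

*Proof sketch.* We guard about $N/m$ generic centers in a subspace of dimension $m+1$, and send many keys to each center. With far fewer than $Fm$ parameters, a block imposes few constraints on a typical key. The inputs producing that key's center then form a set of small codimension. One low-dimensional slice of the input space meets all these sets, in an algebraic sense. On that slice each neuron has only $O(m)$ relevant weights, so the block needs about one neuron per center. The two costs $Fm$ and $dN/m$ balance at $m=\sqrt{Nd/F}$. See Appendix A.3 for the full proof.

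### 5.2 The Gap Persists for SwiGLU at Finite Precision

Theorem 5.1 uses very tight clusters. A polynomial gap remains at moderate decodability. We say that a weight has *precision $b$* if it is a multiple of $2^{-b}$ of magnitude at most $2^b$.

**Theorem 5.2.** *Let $d$ be large, $d^2\le F\le2^{\sqrt d}$ and $b\ge1$, and let $\sigma$ be any function. There is a set of at most $F$ unit values with $\rho\ge d^{-1/3}$ such that, with probability $1-o(1)$ over $F$ independent uniform keys in $\{\pm1\}^d$:*

1. *one block of precision $b$ needs $\Omega\big(Fd^{1/3}/(b+\log d)\big)$ parameters to store every fact set;*
2. *if $\sigma$ is ReLU, SiLU or GELU and $b\ge C\log F$, two blocks of precision $b$ do so with $O(F\log F)$ parameters.*

The proof is in Appendix A.4.

### 5.3 The Dependence on $\tau$ Is Necessary

**Theorem 5.3.** *Fix a piecewise polynomial $\sigma$. Let $F\ge4d$ and $0<\tau\le1/2$, with $d\ge2$. For any $F$ keys, there is a set of at most $F$ values with $\tau(\mathbf V)\ge\tau$ and*

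$$\min\{W_1,W_2\}=\Omega\big(F\min\{d,\tau^{-2}\}/\log F\big).$$

*Moreover, $\min\{W_1,W_2\}=\Omega(F)$ for every set of $F$ values.*

The proof is in Appendix A.5. For small $\tau$, its hard values are short vectors that barely protrude from the convex hull of a few long ones.

## 6 Discussion

Decodability mixes two effects. Clustering on a sphere can make $\rho$ arbitrarily small, yet up to logarithms it costs one block at most a factor $\sqrt d$ and costs two blocks nothing. Unequal norms can force a factor $d$ on both, and a suitable logit bias removes that effect.

Our results have limits. The lower bounds are worst-case over value sets, so $\tau$ need not determine the cost of each individual set. We have not optimized the logarithms, and earlier constructions are smaller on well-separated values. The $\sqrt d$ lower bound covers piecewise polynomial gates. For SwiGLU we prove only $d^{1/3}$, at finite precision. Theorem 4.4 does not bound precision. Whether gradient descent finds multiscale codes, and whether a Transformer can query them under noise, remain open.

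## Appendix A: Theoretical Results

### A.1 Notation and External Results

An *ultrametric* is a metric satisfying $\delta(x,z)\le\max\{\delta(x,y),\delta(y,z)\}$. We use five published results.

**(E1)** (Mendel & Naor, 2007.) For $0<\varepsilon<1$, every $n$-point metric space has a subset of at least $n^{1-\varepsilon}$ points carrying an ultrametric $\delta$ with $\operatorname{dist}\le\delta\le(128/\varepsilon)\operatorname{dist}$.

**(E2)** (Davidson & Szarek, 2001.) For $k\le m$, a $k\times m$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt k-t$, except with probability $e^{-t^2/2}$.

**(E3)** (Two-function hypercontractivity; O'Donnell, 2014.) Let $x,x'$ be uniform in $\{\pm1\}^d$, with independent coordinate pairs of correlation $r$. If $\mathcal A$ has measure $\mu$, then $\Pr[x,x'\in\mathcal A]\le\mu^{2/(1+|r|)}$.

**(E4)** (Baraniuk et al., 2008.) With probability at least $1-2e^{-cd}$, every set of at most $cd/\log F$ columns of a uniform $d\times F$ sign matrix has least singular value at least $\sqrt d/2$.

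**(E5)** (Warren, 1968; Pollack & Roy, 1993.) Any $M$ polynomials of degree at most $\Delta$ in $W$ real variables realize at most $(C\Delta M)^W$ sign vectors in $\{-,0,+\}^M$.

### A.2 Proof of Theorem 4.2

Give $[N]$ the metric $\operatorname{dist}(j,l)=\|u_j-u_l\|$.

**Step 1: A home tree for each index.** We construct at most $L$ ultrametrics $\delta\ge\operatorname{dist}$ on $[N]$, whose nonzero values are powers of two. Each $j$ will have a *home* ultrametric satisfying

$$\delta(j,l)\le\beta\operatorname{dist}(j,l)\quad\text{for all }l\in[N],\qquad\beta=1536L.\tag{3}$$

Apply (E1) with $\varepsilon=1/L$ to the indices that have no home yet. This gives a set $Y$ containing at least half of them, with an ultrametric $\delta_Y$. As in Mendel and Naor, we extend it to all indices. Let $\pi(x)$ be a nearest point of $Y$ to $x$, and for $x\ne y$ put

$$\delta(x,y)=3\max\{\delta_Y(\pi(x),\pi(y)),\ \operatorname{dist}(x,Y),\ \operatorname{dist}(y,Y)\}.$$

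This is an ultrametric, and it dominates $\operatorname{dist}$ by the triangle inequality. For $j\in Y$ we have $\operatorname{dist}(j,\pi(l))\le2\operatorname{dist}(j,l)$, so $\delta(j,l)\le768L\operatorname{dist}(j,l)$. Rounding up to powers of two gives (3) for all $j\in Y$. After $L$ rounds every index has a home.

**Step 2: Displacements.** The balls of each ultrametric form a tree under inclusion, with root $[N]$ and singleton leaves. Let $\Delta(P)$ be the $\delta$-diameter of a node $P$. Along a path from the root, the diameters of internal nodes are strictly decreasing powers of two.

Call one largest child of each internal node *heavy*. Call all other nodes, including the root, *light*. Let $\lambda(P)$ be the leaf reached from $P$ by following heavy children. For a light node $S$ with parent $P$, put

$$y_S=u_{\lambda(S)}-u_{\lambda(P)},\qquad\text{so that}\qquad\|y_S\|\le\Delta(P).$$

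For the root put $y_{[N]}=u_{\lambda([N])}$. A heavy child has the same leaf $\lambda$ as its parent, so telescoping gives

$$u_j=\sum_{S\ni j,\ S\text{ light}}y_S.$$

The *level* of a light node $S$ is $\lceil\log_2|S|\rceil$. A light child has at most half the size of its parent, so nested light nodes have different levels. Hence the light nodes of level $a$ in one tree are disjoint, and there are at most $2N2^{-a}$ of them.

**Step 3: Sketches that are exact inside a cluster.** Let $D$ be a standard Gaussian matrix, and let $D_a$ consist of its first $m_a$ columns. Fix a light node $S$ of level $a$. If $m_a=d$, set $b_S=y_S$.

Otherwise, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\{y_S\}\cup\{v_l:l\in S\})$. Its rank is at most $2^a+1\le m_a/16$. By (E2), except with probability $e^{-m_a/32}$, the equation $\Pi D_az=y_S$ has a minimum-norm solution with $\|z\|\le2\|y_S\|/\sqrt{m_a}$. Set $b_S=D_az$. Then $b_S-y_S=(I-\Pi)D_az$, and therefore

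$$\langle b_S-y_S,\,v_j-v_l\rangle=0\qquad\text{if }j,l\in S.\tag{4}$$

The matrix $(I-\Pi)D_a$ is independent of $\Pi D_a$, and hence of $z$. Given $z$, the variable $\langle b_S-y_S,x\rangle$ is a centered Gaussian with standard deviation at most $\|z\|\|x\|$. Take a union bound at $4\sqrt L$ standard deviations, over at most $2NL$ light nodes and $N^2$ pairs. If the constant in $m_a$ is large enough, then with positive probability all the atoms exist and

$$|\langle b_S-y_S,\,v_j-v_l\rangle|\le\frac{\eta}{2\beta}\,\|y_S\|\,\|v_j-v_l\|\qquad\text{for all }S,j,l.\tag{5}$$

Fix an invertible $D$ for which this holds.

**Step 4: Summing the errors.** Let $\mathcal B_a$ contain the atoms $b_S$ of level $a$ from all trees. Let $\hat u_j$ be the sum of $b_S$ over the light nodes $S\ni j$ in the home tree of $j$. Properties 1 and 2 follow from Step 2.

Fix $l\ne j$. By (4), nodes containing $l$ contribute no error. Every other light $S\ni j$ has a parent of diameter at most $\delta(j,l)$. These parents are distinct and lie on one path, so their diameters sum to at most $2\delta(j,l)$. By (3), this is at most $2\beta\|u_j-u_l\|$. Summing (5) gives property 3. ∎

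### A.3 Proof of Theorem 5.1

The weights may diverge as the clusters shrink, so we work in an ultrapower $\mathbb R^*$ of the reals. An element of $\mathbb R^*$ is *finite* if its magnitude is bounded by a real number. Each finite $x$ is infinitesimally close to a unique real $\operatorname{st}(x)$. For a subfield $\mathbb E\subset\mathbb R^*$, the standard parts of its finite elements form a subfield $\overline{\mathbb E}\subset\mathbb R$.

The following facts are standard in valuation theory (Engler & Prestel, 2005). We prove them for completeness.

**Lemma A.1.** *Let $\mathbb E$ be a subfield of $\mathbb R^*$.*

1. *If $\mathbb E'$ is generated over $\mathbb E$ by $r$ elements, then $\operatorname{trdeg}(\overline{\mathbb E'}/\overline{\mathbb E})\le r$.*
2. *Suppose each of the tuples $t,t'\in\mathbb R^r$ is algebraically independent over $\overline{\mathbb E}$. Then $t\mapsto t'$ defines an $\mathbb E$-isomorphism $\phi:\mathbb E(t)\to\mathbb E(t')$. The rule $\operatorname{st}(x)\mapsto\operatorname{st}(\phi(x))$ defines an isomorphism $\overline{\mathbb E(t)}\to\overline{\mathbb E(t')}$ that fixes $\overline{\mathbb E}$.*

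*Proof.* Let $t$ be a tuple of finite elements whose standard parts are algebraically independent over $\overline{\mathbb E}$. For a nonzero polynomial $p$ over $\mathbb E$, let $c_p$ be a coefficient of largest magnitude. Taking standard parts of the coefficients of $p/c_p$ gives a nonzero polynomial over $\overline{\mathbb E}$. Hence $p(t)/c_p$ is finite and has nonzero standard part.

In particular, $t$ is algebraically independent over $\mathbb E$, which proves part 1. Also, $p(t)/q(t)$ is finite, or infinitesimal, exactly when $c_p/c_q$ is. So $\phi$ and its inverse preserve both properties, which proves part 2. ∎

**Step 1: The instance.** Put

$$m=\lfloor\sqrt{Nd/F}\rfloor,\qquad s=\lfloor m/2\rfloor,\qquad Q=\lfloor N/(2m+1)\rfloor.$$

The hypotheses give $1\le m\le\sqrt d$ and $Q\ge N/(6m)$.

Let $\mathbb F_0\subset\mathbb R$ be the field generated by the coefficients of the pieces of $\sigma$. Choose $\zeta_1,\dots,\zeta_Q\in\mathbb R^m$ whose $Qm$ coordinates are algebraically independent over $\mathbb F_0$. Let $z_q$ be the unit vector along $(1,\zeta_q)$ in $\mathbb R^{m+1}\subset\mathbb R^d$. For $n\ge2$, the set $\mathbf V_n$ consists of the centers $z_q$, each guarded in $\mathbb R^{m+1}$ with $\varepsilon=1/n$. The fact set $f$ sends at least $F/(2Q)$ keys to each center.

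For almost every $\mathbf K$, the $Fd$ key coordinates are algebraically independent over the countable field $\mathbb F_0(\zeta)$. Fix such keys. Suppose blocks of some fixed width $h$ store $f$ on $\mathbf V_n$ for infinitely many $n$. It suffices to show that $W=h(3d+2)\ge\sqrt{FNd}/40$.

A nonprincipal ultrafilter on these $n$ gives a block $g$ with weights $\theta\in(\mathbb R^*)^W$. Index its first $m+1$ outputs by $0,\dots,m$. By (2), if $f$ sends $k_i$ to $z_q$, then

$$\operatorname{st}\big(g_p(k_i)/g_0(k_i)\big)=\zeta_{q,p}\qquad(1\le p\le m).\tag{6}$$

**Step 2: Most centers have a nearly generic key.** Let $\mathbb E=\mathbb F_0(\zeta,\theta)$. By Lemma A.1(1), $\overline{\mathbb E}$ has transcendence degree at most $W$ over $\mathbb F_0(\zeta)$. The keys therefore have joint transcendence degree at least $Fd-W$ over $\overline{\mathbb E}$. By subadditivity,

$$\sum_{i=1}^F\Big(d-\operatorname{trdeg}\big(\overline{\mathbb E}(k_i)/\overline{\mathbb E}\big)\Big)\le W.$$

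Call a key *good* if its term in this sum is at most $s$. If more than half the centers have no good key, then

$$W\ge\frac Q2\cdot\frac F{2Q}\cdot(s+1)\ge\frac{Fm}8\ge\frac{\sqrt{FNd}}{16},$$

and we are done. Otherwise, renumber so that $k_q$ is a good key sent to $z_q$ for $q=1,\dots,Q'$, where $Q'\ge Q/2$.

**Step 3: Common coordinates.** We choose an invertible rational matrix $R$ such that, for every $q\le Q'$, the last $d-s$ coordinates of $Rk_q$ are algebraically independent over $\overline{\mathbb E}$.

To see that $R$ exists, recall that in characteristic zero, algebraic independence is equivalent to linear independence of the differentials in $\Omega_{\mathbb R/\overline{\mathbb E}}$. The differentials of the coordinates of $k_q$ span a space of dimension at least $d-s$. So each of the finitely many conditions on $R$ holds outside the zero set of a nonzero real polynomial, and some rational $R$ satisfies all of them.

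Write $Rk_q=(y_q,t_q)$ with $y_q\in\mathbb R^s$ and $t_q\in\mathbb R^{d-s}$. Absorbing $R^{-1}$ into $A$ and $G$ leaves $\mathbb E$ unchanged.

**Step 4: Restricting to a slice.** Fix the last $d-s$ inputs to a vector $t$, and keep only the first $m+1$ outputs. The weights $\theta[t]$ of this restricted block consist of $m+1$ rows of $B$, the first $s$ columns of $A$ and of $G$, and two new bias vectors. These are $h(m+2s+3)$ numbers, each an affine function of $t$ with coefficients in $\mathbb E$. Put

$$\mathbb L_q=\overline{\mathbb F_0(\theta[t_q])}.$$

At the key $k_q$, each gate lies in one polynomial piece of $\sigma$. Hence $g_0(k_q),\dots,g_m(k_q)$ belong to $\mathbb F_0(\theta[t_q],y_q)$. By (6) and Lemma A.1(1),

$$\operatorname{trdeg}\big(\mathbb L_q(\zeta_q)/\mathbb L_q\big)\le s.\tag{7}$$

**Step 5: Moving every center to the same slice.** Apply Lemma A.1(2) to $t_q$ and $t_1$. The isomorphism $\phi$ maps $\theta[t_q]$ to $\theta[t_1]$, so the induced isomorphism maps $\mathbb L_q$ onto $\mathbb L_1$. It fixes $\zeta_q$, whose coordinates lie in $\overline{\mathbb E}$. Statement (7) involves only field operations, so it transfers even if $\phi$ does not preserve order. We obtain

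$$\operatorname{trdeg}\big(\mathbb L_1(\zeta_q)/\mathbb L_1\big)\le s\qquad\text{for all }q\le Q'.$$

By Lemma A.1(1), $\operatorname{trdeg}(\mathbb L_1/\mathbb F_0)\le h(m+2s+3)\le5mh$. The coordinates of $\zeta_1,\dots,\zeta_{Q'}$ are algebraically independent over $\mathbb F_0$, so

$$Q'm\le5mh+Q's.$$

Thus $h\ge Q'/10\ge Q/20$, and

$$W\ge3dh\ge\frac{dN}{40m}\ge\frac{\sqrt{FNd}}{40}.\qquad∎$$

### A.4 Proof of Theorem 5.2

Let $m=2n$ be the largest even integer at most $d^{2/3}$. Put $Q=\lfloor F/(m+1)\rfloor$ and $\kappa=b+\log d$.

**Step 1: The instance.** For $z_1,\dots,z_Q\in\{\pm1\}^m$, let $\mathbf V$ consist of these vectors and their Hamming neighbors, scaled by $m^{-1/2}$. Taking $u_j=v_j$ shows that $\rho\ge m^{-1/2}\ge d^{-1/3}$. Any output that decodes to $z_q/\sqrt m$ has sign vector $z_q$ on its first $m$ coordinates. From now on we consider only these $m$ outputs.

A *small block* has $n$ inputs, $m$ outputs and width at most $h_0=c_0Q/\kappa$, and its weights are multiples of $2^{-b}$ of magnitude at most $d2^b$. There are at most $e^{Cc_0mQ}$ small blocks. Each produces at most $2^{m/2}$ sign vectors on $\{\pm1\}^n$.

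For independent uniform $z_q$, a given small block produces $z_q$ for at least $Q/30$ indices $q$ with probability at most $2^Q2^{-mQ/60}$. For small $c_0$ and large $d$, we can therefore fix the $z_q$ so that no small block does this. Let $f$ send at least $m$ keys to each center, using disjoint sets of keys for different $q$.

**Step 2: Most centers are rare outputs.** Let $g$ be a block of precision $b$ and width at most $h_0$. Let $\mu_q$ be the measure of

$$\mathcal A_q=\{x\in\{\pm1\}^d:\operatorname{sign}g(x)=z_q\}.$$

We claim that $\mu_q<e^{-\sqrt n}$ for at least half the indices $q$.

Choose $\xi\in\{\pm1\}^d$ and $\pi:[d]\to[n]$ uniformly. For $y\in\{\pm1\}^n$, put $x(y)_p=\xi_py_{\pi(p)}$. Then $y\mapsto g(x(y))$ is a small block. Let $X_q$ be the fraction of $y$ with $x(y)\in\mathcal A_q$, so that $\mathbb EX_q=\mu_q$.

For fixed $y,y'$, the pair $x(y),x(y')$ is distributed as in (E3) with $r=\langle y,y'\rangle/n$. If $\mu_q\ge e^{-\sqrt n}$, then

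$$\mathbb EX_q^2\le\mathbb E_{y,y'}\,\mu_q^{2-2|r|}\le\mu_q^2\,\mathbb E_{y,y'}\,e^{2\sqrt n|r|}\le2\mu_q^2\cosh(2/\sqrt n)^n\le2e^2\mu_q^2.$$

By Cauchy–Schwarz, $\Pr[X_q>0]\ge1/15$. If the claim failed, some choice of $(\xi,\pi)$ would give a small block producing $z_q$ for at least $Q/30$ indices. This contradicts Step 1.

**Step 3: The lower bound.** By Step 2, a fixed such $g$ stores $f$ with probability at most $e^{-mQ\sqrt n/2}\le e^{-cFd^{1/3}}$ over the keys. There are at most $e^{CbW}$ blocks of precision $b$ with at most $W$ parameters. If $W\le c'Fd^{1/3}/\kappa$ for small $c'$, they all have width at most $h_0$. A union bound proves part 1.

**Step 4: The upper bound.** Each vector $\sqrt m\,v_j$ is a sum of one atom from $\{z_q\}$ and at most one from $\{\pm2e_p:p\le m\}$. It decodes to $v_j$ with margin at least $2/\sqrt m$. Lemma 4.3 with $J=2$ gives a second block of width $O(F/d+m)$.

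For the first block, repeat the proof of Lemma 4.1 with groups of at most $\lfloor cd/\log F\rfloor-1$ keys. The width is $O(d+F\log F/d)$. By (E4), each $\alpha$ can be chosen with norm polynomial in $F$, and every key outside a group is at distance at least $\sqrt d/2$ from its span. Take a standard Gaussian vector orthogonal to that span. With positive probability it has norm at most $d$, and its inner product with every other key has magnitude at least $F^{-2}$. Multiplying it by $F^2$ gives $\ell$.

We obtain two ReLU blocks with $O(F\log F)$ parameters, all polynomially bounded in $F$. For SiLU and GELU, $|\sigma(\lambda t)/\lambda-\operatorname{ReLU}(t)|\le1/\lambda$ for all $t$. A polynomially large $\lambda$ therefore preserves half the margin. These activations are Lipschitz, so within unit distance of these weights the outputs on the keys are $\operatorname{poly}(F)$-Lipschitz in the weights. Rounding to precision $b\ge C\log F$ preserves storage. ∎

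### A.5 Proof of Theorem 5.3

Consider one or two blocks with $W$ parameters in total. We may assume $W\le Fd$.

**Step 1: Counting sign patterns.** Following Bartlett et al. (1998), apply (E5) one layer at a time. First fix the polynomial piece of every gate of the first block on every key. Then do the same for the second block. Then fix the signs of any given $\operatorname{poly}(F)$ linear functions of the outputs. Each stage involves $\operatorname{poly}(F)$ polynomials of bounded degree in the weights. So the final signs take at most $e^{CW\log F}$ values, even after summing over the possible widths.

With $F$ values there are $F^F$ fact sets, and the signs of the score differences distinguish them. Hence $W=\Omega(F)$.

Put $m=\min\{d,\lfloor\tau^{-2}/100\rfloor\}$. If $m<4$, this bound on any $F$ unit values proves the theorem. Assume from now on that $m\ge4$.

**Step 2: The instance.** Let $n=F-2m\ge F/2$. For $s_1,\dots,s_n\in\{\pm1\}^m$, put

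$$\mathbf V=\{\pm e_p:p\le m\}\cup\Big\{\frac4{3m}s_i:i\le n\Big\}.$$

Use the output $s_i$ for the value $\frac4{3m}s_i$. Its margin against $\pm e_p$ is at least $1/3$, and the two values are at distance at most $5/3$. Its normalized margin against any other short value is at least $m^{-1/2}$. For the value $\pm e_p$, the output $\pm e_p$ has normalized margin at least $1/3$. Thus $\rho(\mathbf V)\ge1/(5\sqrt m)$, and $\tau(\mathbf V)\ge\tau$ by Proposition 3.2.

**Step 3: The lower bound.** Let $f$ send $k_i$ to $\frac4{3m}s_i$ for $i\le n$. If $u$ consists of the first $m$ coordinates of an output decoding to this value, then $\langle u,s_i\rangle>\frac{3m}4\|u\|_\infty$. So $\operatorname{sign}(u)$ agrees with $s_i$ on more than $3m/4$ coordinates.

By Hoeffding's inequality, one sign pattern of the $nm$ output coordinates is compatible with at most an $e^{-nm/8}$ fraction of the choices of $(s_1,\dots,s_n)$. If $W$ parameters suffice for every choice, Step 1 gives $CW\log F\ge nm/8$. Hence some choice requires $W=\Omega(Fm/\log F)$. ∎
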